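\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pair}[2]{\left\langle #1,#2\right\rangle}

\spnewtheorem{clm}{Claim}{\bfseries}{\itshape}
\spnewtheorem{mechanism}{Mechanism}{\itshape}{\rmfamily}

\begin{document}

\title{Margins Add Up: A Short Proof of Roberts' Theorem\\
and of Its Extension to Positive-representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Roberts' theorem states that, with unrestricted quasi-linear utilities over a finite set of at least three alternatives, every deterministic onto incentive-compatible mechanism is an affine maximizer. Nehama extended it, together with the form of the payments, to rich sets of preferences which are quasi-linear only above a threshold, for mechanisms that never charge an agent more than her value. His proof is a reduction to the theorems of Roberts and of Green and Laffont.

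We give a short proof which assumes neither theorem, and proves both on the way. For every two alternatives we define a real function, the \emph{margin} of one over the other. A single profile shows that margins add up along any three alternatives, and the weights and costs of the affine maximizer can be read off this identity. No convexity or separation argument is needed.

We also show by an example that one clause of Nehama's statement, on the payment of an agent of weight zero, needs a proviso: it can fail when that agent breaks a tie. We prove the clause in all other cases, and the rest of the statement unchanged.
\end{abstract}

\section{Introduction}\label{sec:intro}

A designer has to select one alternative out of a finite set $\A$ on behalf of a set of agents $\N$, whose preferences she can learn only by asking. Which selection rules can she use, if answering truthfully is to be a dominant strategy for every agent?

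Suppose that there are at least three alternatives and that each is sometimes selected. If preferences are unrestricted and there is no money, Gibbard~\cite{Gibbard} and Satterthwaite~\cite{Satterthwaite} showed that she must appoint a dictator. If there is money and utilities are quasi-linear, the payments of Vickrey~\cite{Vickrey}, Clarke~\cite{Clarke}, and Groves~\cite{Groves} (VCG) let her maximize a weighted sum of the agents' values plus a constant for each alternative. Roberts~\cite{Roberts} proved that for unrestricted valuations these \emph{affine maximizers} are her only options, and the work of Green and Laffont~\cite{GreenLaffont} determines the payments.

Ma, Meir, and Parkes~\cite{Ma} carried Roberts' theorem beyond quasi-linearity, to parallel utilities, assuming individual rationality and no subsidy. Nehama~\cite{Nehama} then introduced \emph{positive-representation}, in which a quasi-linear utility has to describe the preference only where this utility is non-negative. His main theorem~\cite[Thm.~2]{Nehama} characterizes the onto incentive-compatible mechanisms for rich sets of such preferences, under a bound on the payments. He derives it from the theorems of Roberts and of Green and Laffont, so nearly all of its difficulty lies in Roberts' theorem.

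That theorem has been proved several times, by Lavi, Mu'alem, and Nisan~\cite{LMN}, Dobzinski and Nisan~\cite{DN}, Vohra~\cite{Vohra}, Mishra and Sen~\cite{MishraSen}, and Carbajal, McLennan, and Tourky~\cite{CMT}, among others. Closest to this paper is the first proof in~\cite{LMN}, which streamlines Roberts' own. For every two alternatives $a,b$, it studies the set of vectors of value differences between $a$ and $b$ at which $a$ can be chosen. It shows that suitable translates of these sets share one interior, proves that this interior is convex, and obtains the weights from a separating hyperplane.

\subsection*{Our Results}

We prove Nehama's characterization from the definitions (Theorem~\ref{thm:main}). The hypotheses are his: there are at least three alternatives, each agent has one type for every normalized valuation, and the mechanism is onto, is incentive compatible, and charges no agent more than her value. The same argument proves the classical theorem for unrestricted quasi-linear utilities, with no bound on the payments (Theorem~\ref{thm:QL}).

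The idea is to replace each of the sets above by a function $M_{ab}\colon\R^n\to\R$, the margin of $a$ over $b$. The margins satisfy
\[ M_{ab}(y)+M_{bd}(y')=M_{ad}(y+y') \]
for all distinct $a,b,d$, because a violation would give a profile at which three alternatives rule each other out in a cycle and nothing can be chosen. Monotone solutions of this equation are affine, with a common linear part, and this gives the affine maximizer. The payments are then determined by one well-chosen report. In Section~\ref{sec:discussion} we say which ingredients come from earlier proofs and which of their steps disappear.

Our statement departs from the printed one in a single point. According to~\cite{Nehama}, the payment of an agent of weight zero does not depend on her own report; such an agent is treated there as having no influence on the choice. She may, however, be the one who breaks ties, and then the clause can be false (Example~\ref{ex:tie}). We prove it whenever she has no influence, and in particular at every profile without a tie.

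Two routine proofs, which the proof of Theorem~\ref{thm:main} does not use, are left to the appendix.

\section{Model}\label{sec:model}

Let $\N=\{1,\ldots,n\}$ and let $\A$ be finite. An \emph{outcome} for an agent is a pair $\pair az\in\A\times\R$, meaning that $a$ is chosen and she pays $z$. Her \emph{type} is a preference $\succcurlyeq$ over outcomes, and $\T_i$ is the set of possible types of Agent~$i$.

A \emph{valuation} is a function $v\colon\A\to\R$. It gives the outcome $\pair az$ the quasi-linear utility $v(a)-z$, and it \emph{represents} the preference which ranks outcomes by this utility. A valuation is \emph{normalized} if its minimum is $0$.

A (deterministic, direct) \emph{mechanism} $\pair xp$ maps each profile of reports $t\in\T_1\times\cdots\times\T_n$ to an alternative $x(t)$ and to payments $p_1(t),\ldots,p_n(t)\in\R$. It is \emph{onto} if every alternative is chosen at some profile. It is \emph{incentive compatible} if for all $i$, $t$, and $t_i'\in\T_i$, the type $t_i$ weakly prefers $\pair{x(t)}{p_i(t)}$ to $\pair{x(t_i',t_{-i})}{p_i(t_i',t_{-i})}$.

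For a profile of valuations $v=(v_1,\ldots,v_n)$ we write
\[ v(a)=\bigl(v_1(a),\ldots,v_n(a)\bigr)\in\R^n\qquad\text{and}\qquad v^{ab}=v(a)-v(b). \]
Vectors are compared coordinatewise, and $\one=(1,\ldots,1)$. The set of non-negative vectors in $\R^n$ whose coordinates sum to $1$ is $\Delta(\N)$. Given weights $w\in\Delta(\N)$ and costs $c\in\R^{\A}$, the \emph{score} of $a$ at $v$ is
\[ S_v(a)=c_a+w\cdot v(a). \]

\section{Main Result}\label{sec:main}

We begin with the notion of representation on which the theorem rests.

\begin{definition}[Positive-representation~\cite{Nehama}]
A valuation $v$ \emph{pos-represents} a preference $\succcurlyeq$ if
\[ \pair az\succcurlyeq\pair b{z'}\quad\iff\quad v(a)-z\geqslant v(b)-z' \]
whenever at least one of $v(a)-z$ and $v(b)-z'$ is non-negative.
\end{definition}

\begin{clm}[\cite{Nehama}]\label{clm:constant}
Two valuations which pos-represent the same preference differ by a constant.
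\end{clm}

\subsection*{The mechanism}

Suppose that each type $t_i\in\T_i$ is assigned a valuation $\varphi_i(t_i)$ which pos-represents it. Nehama's version of the VCG mechanism has as parameters a non-empty set $\A'\subseteq\A$, weights $w\in\Delta(\N)$, costs $c\in\R^{\A}$, and for each $i$ a real function $h_i$ of the other agents' reports.

\begin{mechanism}\label{mech}
On the reports $t$, put $v_i=\varphi_i(t_i)$ for every $i$.
\begin{itemize}
\item[$\blacktriangleright$] The alternative $x(t)$ is a maximizer of $S_v$ over $\A'$.
\item[$\blacktriangleright$] An agent with $w_i=0$ pays $h_i(t_{-i})$, and an agent with $w_i>0$ pays
\begin{equation}\label{eq:pay}
p_i(t)=h_i(t_{-i})-\frac1{w_i}\Bigl(c_{x(t)}+\sum_{j\neq i}w_j\,v_j(x(t))\Bigr).
\end{equation}
\end{itemize}
\end{mechanism}

By Claim~\ref{clm:constant}, another choice of the maps $\varphi_j$ leaves the maximizers as they are, and changes~\eqref{eq:pay} by a term which can be absorbed in $h_i$. Hence every choice gives the same family of mechanisms.

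For completeness we first recall why these mechanisms are truthful. This is the usual VCG argument, as in~\cite[Thm.~1]{Nehama}, with the bound on $h_i$ written as a bound on the payment.

\begin{theorem}\label{thm:IC}
Mechanism~\ref{mech} is incentive compatible, provided that $x$ does not depend on the reports of agents of weight zero, and that for every $t$ and every $i$ with $w_i>0$, some valuation $v_i'$ which pos-represents $t_i$ satisfies $p_i(t)\leqslant v_i'(x(t))$.
\end{theorem}

\begin{proof}
An agent of weight zero cannot affect her outcome. Let $w_i>0$. If a report of Agent~$i$ leads to $a$, then her true valuation $v_i$ gives the outcome the utility $S_v(a)/w_i-h_i(t_{-i})$, and the truthful report maximizes this. By Claim~\ref{clm:constant} it also maximizes the utility under $v_i'$. The latter maximum is non-negative, so $t_i$ weakly prefers the truthful outcome to that of any other report.\qed
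\end{proof}

The main theorem goes in the opposite direction.

\begin{theorem}\label{thm:main}
Let $|\A|\geqslant3$. For every $i$, let $\varphi_i$ be a bijection from $\T_i$ to the set of all normalized valuations, such that $v_i=\varphi_i(t_i)$ pos-represents $t_i$. Let $\pair xp$ be an onto incentive-compatible mechanism with
\[ p_i(t)\leqslant v_i(x(t))\qquad\text{for all $i$ and $t$.} \]
Then there exist $w\in\Delta(\N)$, $c\in\R^{\A}$, and functions $h_i$ such that at every profile $t$:
\begin{itemize}
\item[(a)] $x(t)$ maximizes $S_v$ over $\A$.
\item[(b)] If $w_i>0$, then $p_i(t)$ is given by~\eqref{eq:pay}.
\item[(c)] If $w_i=0$, then $p_i(t)=h_i(t_{-i})$ provided that $x(\cdot,t_{-i})$ is constant. This proviso holds whenever $S_v$ has a unique maximizer.
\end{itemize}
In particular, if agents of weight zero take no part in breaking ties, then $\pair xp$ is Mechanism~\ref{mech} with $\A'=\A$.
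\end{theorem}

This is~\cite[Thm.~2]{Nehama}, except that (c) appears there without the proviso. The proviso cannot be dropped.

\begin{example}\label{ex:tie}
Let $\A=\{a,b,d\}$, and take two agents whose types are the preferences represented by normalized valuations. Agent~1 pays nothing. Agent~2 pays $-1$ if $a$ is chosen and $0$ otherwise. Among the maximizers of $v_1$, the mechanism chooses the best alternative for Agent~2 at these prices, breaking any remaining tie alphabetically. It is onto and incentive compatible, and no payment is positive, so the hypotheses of Theorem~\ref{thm:main} hold.

When $v_1=(1,0,0)$, the choice is $a$ whatever Agent~2 reports, so (a) forces $w_2=0$. But when $v_1=(0,0,0)$, Agent~2 pays $-1$ for the report $(0,0,0)$ and $0$ for the report $(0,2,0)$. Thus $p_2$ is not a function of $t_1$ alone.
\end{example}

As in~\cite{Roberts,Nehama}, only dictatorships remain when money is not used.

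\begin{corollary}\label{cor:dictator}
Let $\A$ and the type sets be as in Theorem~\ref{thm:main}. For every onto incentive-compatible mechanism whose payments are all zero, there is exactly one agent $k$ such that $x(t)$ maximizes $v_k$ at every profile $t$.
\end{corollary}

\subsection*{Proof of Theorem~\ref{thm:main}}

Let the agents report arbitrary valuations, reading a report $v_i$ as the type $\varphi_i^{-1}(v_i-\min v_i)$. We keep the names $x$ and $p$, and $x$ is still onto. For all $i$, $v$, and $v_i'$,
\begin{equation}\label{eq:IC}
v_i(x(v))-p_i(v)\;\geqslant\;v_i(x(v_i',v_{-i}))-p_i(v_i',v_{-i}).
\end{equation}
Indeed, if $v_i$ is normalized then the left side is non-negative by the bound on the payments, so pos-representation turns incentive compatibility into~\eqref{eq:IC}. Adding a constant to $v_i$ adds it to both sides. From here on we use only~\eqref{eq:IC}, that $x$ is onto, and that $3\leqslant|\A|<\infty$.

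\begin{clm}\label{clm:two}
If $x(v)=a$ and $x(u)=b\neq a$, then $u^{ab}_i\leqslant v^{ab}_i$ for some agent $i$.
\end{clm}

\begin{proof}
Suppose that $u^{ab}_i>v^{ab}_i$ for all $i$. Let the profile $m$ equal $(v+u)/2$ on $a$ and $b$, and be very low on the other alternatives. Then, for every $i$, the unique maximizer of $m_i-v_i$ is $a$, and the unique maximizer of $m_i-u_i$ is $b$.

Move from $v$ to $m$ one agent at a time. If the step of Agent~$i$ takes the choice from $a$ to $d$, then adding~\eqref{eq:IC} for her deviations from $v_i$ to $m_i$ and from $m_i$ to $v_i$ gives $(m_i-v_i)(d)\geqslant(m_i-v_i)(a)$, so $d=a$. Hence $x(m)=a$. Moving from $u$ to $m$ gives $x(m)=b$ in the same way, a contradiction.\qed
\end{proof}

For $a\neq b$ and $y\in\R^n$, define the \emph{margin} of $a$ over $b$ by
\[ M_{ab}(y)=\sup_{v\,:\,x(v)=a}\ \min_{i\in\N}\,\bigl(y_i-v^{ab}_i\bigr). \]
In words, this is how far all coordinates of $y$ can be lowered together while $y$ stays above some difference vector at which $a$ is chosen. Directly from the definition,
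\begin{equation}\label{eq:shift}
M_{ab}\text{ is non-decreasing}\qquad\text{and}\qquad M_{ab}(y+s\one)=M_{ab}(y)+s\quad\text{for }s\in\R.
\end{equation}
Moreover, for every profile $u$,
\begin{equation}\label{eq:sign}
x(u)=a\ \Longrightarrow\ M_{ab}(u^{ab})\geqslant0\qquad\text{and}\qquad x(u)=b\ \Longrightarrow\ M_{ab}(u^{ab})\leqslant0.
\end{equation}
For the first implication take $v=u$; the second is Claim~\ref{clm:two}. Since $x$ is onto, $M_{ab}$ is non-negative somewhere and non-positive somewhere, so by~\eqref{eq:shift} it is finite everywhere.

\begin{clm}\label{clm:add}
For all distinct $a,b,d\in\A$ and all $y,y'\in\R^n$,
\[ M_{ab}(y)+M_{bd}(y')=M_{ad}(y+y'). \]
\end{clm}

\begin{proof}
Let $3\delta$ be the left side minus the right side. By~\eqref{eq:shift}, adding multiples of $\one$ to $y$ and to $y'$ does not change $\delta$. So we may assume that
\[ M_{ab}(y)=M_{bd}(y')=\delta,\qquad\text{and hence}\qquad M_{ad}(y+y')=-\delta. \]
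Take the profile with $v(a)=y+y'$, $v(b)=y'$, $v(d)=0$, and $v(g)=-K\one$ for every other alternative $g$. For large $K$ we have $M_{gd}(v^{gd})=M_{gd}(0)-K<0$, so by~\eqref{eq:sign} no such $g$ is chosen. Now apply~\eqref{eq:sign} to the two margins which involve the chosen alternative:
\begin{itemize}
\item If $x(v)=a$, then $\delta\geqslant0$ and $-\delta\geqslant0$.
\item If $x(v)=b$, then $\delta\leqslant0$ and $\delta\geqslant0$.
\item If $x(v)=d$, then $\delta\leqslant0$ and $-\delta\leqslant0$.
\end{itemize}
In each case $\delta=0$.\qed
\end{proof}

\paragraph{The chosen alternative.}
The functions $L_{ab}=M_{ab}-M_{ab}(0)$ also satisfy the identity of Claim~\ref{clm:add}. Setting $y'=0$ gives $L_{ab}=L_{ad}$, so they do not depend on the second index. Setting $y=0$ gives $L_{bd}=L_{ad}$, so, as $|\A|\geqslant3$, they do not depend on the first index either. They are therefore a single function $L$, which is additive and non-decreasing and has $L(\one)=1$.

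Let $w_i=L(\mathbf e_i)\geqslant0$, where $\mathbf e_i$ is the $i$th unit vector. Then $L(s\mathbf e_i)=sw_i$ for rational $s$ by additivity, and for real $s$ by monotonicity. Hence $L(y)=w\cdot y$ and $w\in\Delta(\N)$.

Fix $o\in\A$, and put $c_o=0$ and $c_a=M_{ao}(0)$ for $a\neq o$. If $a\neq o$ and $b\neq a$, then $M_{ab}(0)=c_a-c_b$: by definition when $b=o$, and by Claim~\ref{clm:add} for $a,b,o$ otherwise. So for such $a,b$ and every profile $v$,
\[ M_{ab}(v^{ab})=c_a-c_b+w\cdot v^{ab}=S_v(a)-S_v(b). \]
Any two distinct alternatives can be named $a,b$ with $a\neq o$, and~\eqref{eq:sign} now says that if either of them is chosen, its score is at least that of the other. Thus $x(v)$ maximizes $S_v$ for every $v$, which proves (a).

\paragraph{The payments.}
Fix $i$ and the reports of the other agents. By~\eqref{eq:IC}, all reports of Agent~$i$ which lead to the same alternative $a$ carry the same payment, which we call $\pi(a)$.

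Let $w_i=0$. If $x(\cdot,v_{-i})$ is constant then so is her payment, and we let $h_i(t_{-i})$ be its value; otherwise we define $h_i(t_{-i})$ arbitrarily. The score does not depend on her report, so if it has a unique maximizer then $x(\cdot,v_{-i})$ is constant. This proves (c).

Let $w_i>0$, and put $q(a)=\bigl(c_a+\sum_{j\neq i}w_jv_j(a)\bigr)/w_i$. For every report $v_i$, the chosen alternative maximizes $S_v/w_i=v_i+q$. In particular she can obtain any alternative, so $\pi$ is defined on all of $\A$. By~\eqref{eq:IC}, the chosen alternative also maximizes $v_i-\pi$. For the report $v_i=(\pi-q)/2$, these two functions are $(\pi+q)/2$ and $-(\pi+q)/2$. A function which is maximized and minimized at the same point is constant. So $\pi+q$ is a constant $h_i(t_{-i})$, which proves (b).\qed

\subsection*{Quasi-linear types}

For agents with quasi-linear utilities, \eqref{eq:IC} is the definition of incentive compatibility. The bound on the payments served only to derive~\eqref{eq:IC}, so we have also proved the classical characterization.

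\begin{theorem}[Roberts~\cite{Roberts}, Green and Laffont~\cite{GreenLaffont}]\label{thm:QL}
Let $|\A|\geqslant3$, and let each agent have a quasi-linear utility and report an arbitrary valuation. Then every onto incentive-compatible mechanism satisfies (a), (b), and (c) of Theorem~\ref{thm:main} for some $w$, $c$, and $h_i$, with the reported valuations in place of the types.
\end{theorem}

\section{Discussion}\label{sec:discussion}

The proof that $x$ is an affine maximizer constructs two profiles, one in Claim~\ref{clm:two} and one in Claim~\ref{clm:add}. From analysis it needs only suprema and the density of the rationals. Profiles with ties and agents of weight zero require no separate treatment in that part.

\subsection{Ideas taken from earlier work}

The passage from types to~\eqref{eq:IC} is Nehama's reduction~\cite{Nehama}. The agent-by-agent argument in Claim~\ref{clm:two} is Roberts' \emph{positive association of differences}, and the claim itself is a standard step in~\cite{Roberts,LMN}. Those proofs also measure a threshold in the direction $\one$: the numbers $-M_{ab}(0)$ are the constants $\gamma(a,b)$ of~\cite{LMN}, which are shown there to add up along triples, using profiles in which only three alternatives compete.

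The identity in Claim~\ref{clm:add} is a Pexider equation, and its reduction to Cauchy's equation is classical~\cite{Aczel}. Feys~\cite{Feys} makes the same reduction for a family of pairwise functions in a different setting, that of automated market makers. The prices $\pi$ are those of the well-known taxation principle (see~\cite{Vohra}). Letting an agent of weight zero break ties, as in Example~\ref{ex:tie}, is the idea behind the lexicographic affine maximizers of~\cite{CMT}.

\subsection{Steps that are no longer needed}

What we add is to measure the threshold from every point $y$, and not only from the origin. In the first proof of~\cite{LMN} the thresholds supply the costs, and the weights need a second argument: identifying the interiors of the translated sets, proving convexity, separating, and returning from the interior to all profiles. Claim~\ref{clm:add} supplies the costs and the weights together, so this second argument disappears. The second proof in~\cite{LMN} assumes in addition that the agents are decisive, which we do not.

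Mishra and Sen~\cite{MishraSen} reduce to neutral rules, construct an ordering of $\R^n$, verify that it is Paretian, invariant, and continuous, and represent it by a supporting hyperplane. Dobzinski and Nisan~\cite{DN} analyze the prices offered to an agent, treating two agents first and then using induction on the number of agents. The proof above needs none of these reductions.

\subsection{Restricted domains}

Both constructed profiles push the irrelevant alternatives far down, and Claim~\ref{clm:add} shifts its arguments freely along $\one$. Some such richness is necessary, since on bounded domains there are onto implementable rules which are not affine maximizers (see~\cite[Sect.~2.1]{MishraSen}). We make no claim about restricted domains or about randomized mechanisms.

\appendix

\section{Proof of Claim~\ref{clm:constant}}

Let $v$ and $v'$ pos-represent the same preference, and let $a,b\in\A$. Choose $s\geqslant0$ with $v'(a)-v(a)+s\geqslant0$. Under $v$, the outcomes $\pair a{v(a)-s}$ and $\pair b{v(b)-s}$ both have utility $s\geqslant0$, so the agent is indifferent between them. Under $v'$ the first has non-negative utility, so their utilities under $v'$ are equal too. That is, $v'(a)-v(a)=v'(b)-v(b)$.\qed

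\section{Proof of Corollary~\ref{cor:dictator}}

Normalized valuations are non-negative, so zero payments satisfy the bound in Theorem~\ref{thm:main}. Take $k$ with $w_k>0$. By (a), Agent~$k$ can obtain any alternative whatever the others report. Since she never pays, \eqref{eq:IC} shows that $x(t)$ maximizes $v_k$. Two agents cannot both have this property, as they may report valuations with different unique maximizers.\qed

\end{document}
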